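# General Identifiability by Inclusion–Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Lee, Correa, and Bareinboim on identifying a causal effect from an arbitrary collection of experiments. The theorem says that the effect is identifiable exactly when the causal graph contains no *thicket* for it, and exactly when the algorithm GID succeeds. Its difficult part is the construction of two positive models that agree on every available experiment and differ on the effect. We obtain them by perturbing a Bayesian network once for each union of hedges, with alternating signs. Inclusion–exclusion cancels the perturbations in all available experiments at once. The argument needs no case analysis, and positivity is automatic. All observed variables can be binary, so the theorem holds for any prescribed finite domains with at least two values each.

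## 1 INTRODUCTION

The identification problem asks whether a causal graph and the available data determine the effect $P_{\mathbf x}(\mathbf y)$ of an intervention [Pearl, 1995]. It was solved first for observational data [Tian and Pearl, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2006], and then for experiments on all subsets of a given set [Bareinboim and Pearl, 2012]. Lee et al. [2019] treated arbitrary collections of experiments, a setting they named *g-identifiability*. Their main theorem is that the algorithm GID is complete, with thickets as the only obstruction.

We know of two proofs. The first is due to Lee et al., whose July 2022 revision we follow. It gives variables one bit per hedge, decomposes hedges into hedgelets, and argues through parity cases and bit flips along paths. Degenerate thickets, positivity, and the passage from the roots of the thicket to $\mathbf Y$ each need a further step. The second is due to Kivva et al. [2022], who pointed out that positivity is necessary and that the original 2019 models lack it. They reduce the problem to single c-components and obtain the models from a system of linear equations, again with vector-valued variables.

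Our proof rests on a cancellation that can be seen with three variables.

**Example 1. (Two treatments)** Take the graph with $X_1\to Y\leftarrow X_2$ and $X_1\leftrightarrow Y\leftrightarrow X_2$. Suppose we have observational data and a separate trial for each treatment. All variables take values $\pm1$. In one model they are independent fair coins. In the other, $U_1,U_2$ are hidden fair coins and

$$P(x_i\mid u_i)=\tfrac12\big(1+\tfrac12x_iu_i\big),\qquad P(y\mid \mathbf x,\mathbf u)=\tfrac12\Big(1+\tfrac{y}{10}(1-2x_1u_1)(1-2x_2u_2)\Big).$$

The average of $(1+\frac12x_iu_i)(1-2x_iu_i)$ over $u_i$ is zero. The models therefore agree whenever at least one treatment is left alone. Yet $P_{x_1,x_2}(Y=1)$ is $0.5$ in the first and $0.55$ in the second. The four terms of $(1-2x_1u_1)(1-2x_2u_2)$ correspond to the sets $\{Y\}$, $\{X_1,Y\}$, $\{X_2,Y\}$, $\{X_1,X_2,Y\}$, with the signs of inclusion–exclusion. □

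Two of our ingredients come from earlier work. Placing independent random bits on a bidirected spanning tree is the device of Shpitser and Pearl [2006], also used by Lee et al. Perturbing mechanisms so that only their product over a bidirected-connected set survives is the idea behind the tangent cone computation of Evans [2018, Lemma 3.7 and Thm. 5.3]. Our Lemma 1 is an exact interventional form of that idea, and we prove it directly. The step we believe to be new is inclusion–exclusion over unions of hedges.

The contributions are as follows. 1. We prove that a thicket precludes g-identifiability, using one product expansion, one alternating sum, and one evaluation of a polynomial (Sec. 3). Unlike the two earlier proofs, this one works for prescribed domains. 2. We deduce the completeness of GID, of the thicket criterion, and of do-calculus (Sec. 4). That part follows the usual lines and is included to make the proof self-contained.

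## 2 PRELIMINARIES

Capital letters denote variables, small letters their values, and bold letters sets. A causal graph $\mathcal G$ has a finite vertex set $\mathbf V$, directed edges that form no cycle, and bidirected edges. Each variable has a fixed finite domain with at least two values.

We write $\mathcal G[\mathbf A]$ for an induced subgraph and $\mathcal G\setminus\mathbf A$ for $\mathcal G[\mathbf V\setminus\mathbf A]$. The set $pa(\mathbf A)$ consists of all vertices with a child in $\mathbf A$, so *it may intersect $\mathbf A$*. The ancestors $An(\mathbf A)$ and descendants $De(\mathbf A)$ include $\mathbf A$, and $\mathbf A$ is *ancestral* if $An(\mathbf A)=\mathbf A$. A nonempty set is *c-connected* if the bidirected edges inside it connect it. The maximal c-connected sets are the *c-components*, and $\mathcal C(\mathcal G)$ is their collection.

A *model* for $\mathcal G$ has exogenous variables $\mathbf U$ and a kernel $P(v\mid \mathbf{pa}_V,\mathbf u^V)$ for each $V\in\mathbf V$, where $\mathbf U^V\subseteq\mathbf U$. The exogenous inputs of two disjoint sets of vertices are independent if no bidirected edge joins the sets. A kernel amounts to a structural function with private noise, and as usual it need not depend on all its arguments. All interventional distributions are described by the functions

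$$Q[\mathbf A](\mathbf v):=P_{\mathbf v\setminus\mathbf a}(\mathbf a)=\mathbb E\prod_{V\in\mathbf A}P(v\mid\mathbf{pa}_V,\mathbf U^V),\qquad \mathbf A\subseteq\mathbf V. \tag{1}$$

In particular, the experiment on $\mathbf Z$ reveals $Q[\mathbf V\setminus\mathbf Z]$.

Throughout, $\mathbf X$ and $\mathbf Y\neq\emptyset$ are disjoint sets with given values $\mathbf x,\mathbf y$, and $\mathbb Z$ is a collection of subsets of $\mathbf V$. We allow $\mathbf X=\emptyset$ and do not require $\emptyset\in\mathbb Z$. We put

$$\mathbf D=An(\mathbf Y)_{\mathcal G\setminus\mathbf X}.$$

## 3 G-IDENTIFIABILITY

**Definition 1** (g-Identifiability [Lee et al., 2019])**.** The effect $P_{\mathbf x}(\mathbf y)$ is *g-identifiable* from $\mathbb Z$ in $\mathcal G$ if it has the same value in any two models that share the same positive function $Q[\mathbf V\setminus\mathbf Z]$ for every $\mathbf Z\in\mathbb Z$.

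Kivva et al. [2022] require $P(\mathbf v)>0$ instead, which by (1) makes every $Q[\mathbf A]$ positive. Our countermodels have positive kernels, so the results hold under either convention.

### THICKETS AND HEDGE SETS

An *$\mathbf R$-rooted c-forest* is a subgraph containing $\mathbf R$ whose bidirected edges form a spanning tree of it, and in which the vertices of $\mathbf R$ have no child and every other vertex has exactly one.

**Definition 2** (Thicket [Lee et al., 2019])**.** A *thicket* consists of a bidirected tree $\mathcal B\subseteq\mathcal G$ with vertex set $\mathbf R\ne\emptyset$ and, for each $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf R$, an $\mathbf R$-rooted c-forest $\mathcal F_{\mathbf Z}$ with $\mathcal B\subseteq\mathcal F_{\mathbf Z}\subseteq\mathcal G\setminus\mathbf Z$.

Each pair $\langle\mathcal F_{\mathbf Z},\mathcal B\rangle$ is a *hedge*. Its *hedgelets* have the vertex sets $\mathbf R\cup De(\mathbf T)_{\mathcal F_{\mathbf Z}}$ for $\mathbf T\in\mathcal C(\mathcal F_{\mathbf Z}\setminus\mathbf R)$. If $\mathcal F_{\mathbf Z}=\mathcal B$, its only hedgelet is $\mathcal B$.

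The thicket is *formed for* $P_{\mathbf x}(\mathbf y)$ if $\mathbf R\subseteq\mathbf D$ and every hedgelet of every $\mathcal F_{\mathbf Z}$ meets $\mathbf X$. The last condition is vacuous when every $\mathbf Z\in\mathbb Z$ meets $\mathbf R$.

Our construction uses much less than this.

**Definition 3** (Hedge set)**.** Let $\mathbf R$ be c-connected. A *hedge set over $\mathbf R$* is a c-connected set $\mathbf F\supseteq\mathbf R$ with $\mathbf F\setminus\mathbf R\subseteq pa(\mathbf F)$.

The vertex set of each $\mathcal F_{\mathbf Z}$ is a hedge set over $\mathbf R$, and so is $\mathbf R$ itself. A union of hedge sets over $\mathbf R$ is again one, because c-connected sets with a common vertex have a c-connected union.

### 3.1 NON-IDENTIFIABILITY BY CANCELLATION

In this subsection all variables take values $\pm1$. Fix positive kernels $p_V=p_V(v\mid\mathbf{pa}_V)$ with no exogenous inputs, and write

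$$p_{\mathbf A}=\prod_{V\in\mathbf A}p_V,\qquad \chi_{\mathbf A}=\prod_{V\in\mathbf A}v .$$

These kernels define a model with $Q[\mathbf A]=p_{\mathbf A}$. The first lemma adds perturbations to it, each of which is switched off by any intervention on a chosen set.

**Lemma 1.** *Let $\mathbf F_1,\dots,\mathbf F_k$ be c-connected sets, not necessarily distinct, with a common vertex. Let $h_j$ be a real function of the values of $pa(\mathbf F_j)$. For all small $\varepsilon>0$ there is a model with positive kernels such that, for every $\mathbf A\subseteq\mathbf V$,*

$$Q[\mathbf A]=p_{\mathbf A}+\varepsilon\sum_{j:\ \mathbf F_j\subseteq\mathbf A}h_j\,\chi_{\mathbf F_j}\,p_{\mathbf A\setminus\mathbf F_j}. \tag{2}$$

*Proof.* Each $h_j$ is a linear combination of indicators of single assignments to $pa(\mathbf F_j)$. Such an indicator is a product, over $V\in\mathbf F_j$, of functions of $\mathbf{pa}_V$. Listing $\mathbf F_j$ once for each term, we may thus assume that $h_j=\prod_{V\in\mathbf F_j}h_{j,V}(\mathbf{pa}_V)$.

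For each $j$, choose a bidirected spanning tree of $\mathbf F_j$ and put a uniform exogenous sign on each of its edges. All signs of all trees are independent. Let $\sigma_{j,V}$ be the product of the signs on the edges of tree $j$ at $V$. For $\mathbf B\subseteq\mathbf F_j$, the product $\prod_{V\in\mathbf B}\sigma_{j,V}$ reduces to the signs on the tree edges with exactly one end in $\mathbf B$. Its mean is therefore $1$ if $\mathbf B\in\{\emptyset,\mathbf F_j\}$, and $0$ otherwise. Define

$$P(v\mid\mathbf{pa}_V,\mathbf u^V)=p_V+v\sum_{j:\ V\in\mathbf F_j}\varepsilon^{1/|\mathbf F_j|}\,\sigma_{j,V}\,h_{j,V}.$$

This sums to one over $v=\pm1$ and is positive for small $\varepsilon$.

Expand the product in (1). A term is specified by pairwise disjoint sets $\mathbf B_j\subseteq\mathbf F_j\cap\mathbf A$, where $\mathbf B_j$ consists of the vertices that contribute their summand of index $j$. Its mean vanishes unless every $\mathbf B_j$ is $\emptyset$ or $\mathbf F_j$. Since the $\mathbf F_j$ share a vertex, at most one $\mathbf B_j$ is then nonempty. The remaining terms are those of (2). □

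The second lemma combines these perturbations into one that is switched *on* by intervening on every hedge set in a given list.

**Lemma 2.** *Let $\mathbf R$ be c-connected, let $\mathbf F_1,\dots,\mathbf F_m$ $(m\ge0)$ be hedge sets over $\mathbf R$, and let $g$ be a real function of the values of $pa(\mathbf R)$. For all small $\varepsilon>0$ there is a model with positive kernels such that*

$$Q[\mathbf A]=\begin{cases}p_{\mathbf A}+\varepsilon\,g\,\chi_{\mathbf R}\,p_{\mathbf A\setminus\mathbf R}&\text{if }\mathbf R\subseteq\mathbf A\text{ and }\mathbf F_i\not\subseteq\mathbf A\text{ for all }i,\\ p_{\mathbf A}&\text{otherwise.}\end{cases} \tag{3}$$

*Proof.* For $I\subseteq\{1,\dots,m\}$, put

$$\mathbf F_I=\mathbf R\cup\bigcup_{i\in I}\mathbf F_i,\qquad h_I=(-1)^{|I|}\,g\,\chi_{\mathbf F_I\setminus\mathbf R}\,p_{\mathbf F_I\setminus\mathbf R}.$$

Each $\mathbf F_I$ is a hedge set over $\mathbf R$. Thus $\mathbf F_I\setminus\mathbf R\subseteq pa(\mathbf F_I)$, and $h_I$ depends only on the values of $pa(\mathbf F_I)$. Apply Lemma 1 to the pairs $(\mathbf F_I,h_I)$. Since $v^2=1$ for every variable, it gives

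$$Q[\mathbf A]=p_{\mathbf A}+\varepsilon\,g\,\chi_{\mathbf R}\,p_{\mathbf A\setminus\mathbf R}\sum_{I:\ \mathbf F_I\subseteq\mathbf A}(-1)^{|I|}.$$

The sum is empty if $\mathbf R\not\subseteq\mathbf A$. Otherwise it runs over all subsets of $\{i:\mathbf F_i\subseteq\mathbf A\}$, so it is $1$ if that set is empty and $0$ if not. □

### 3.2 THE GRAPHICAL CONDITION

It remains to choose $p_V$ and $g$ so that the perturbation is visible in $\mathbf Y$. Noisy AND gates suffice.

**Theorem 1.** *Let $\mathbf R\subseteq\mathbf D$ be c-connected. Suppose that for each $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf R$, some hedge set $\mathbf F_{\mathbf Z}$ over $\mathbf R$ avoids $\mathbf Z$ and meets $\mathbf X$. Then $P_{\mathbf x}(\mathbf y)$ is not g-identifiable from $\mathbb Z$. In particular, this conclusion holds if some thicket is formed for $P_{\mathbf x}(\mathbf y)$.*

*Proof.* First let all variables be binary, with values named $\pm1$ so that $\mathbf x$ and $\mathbf y$ consist of ones. Let $a_V$ be the indicator that all parents of $V$ equal $1$, so $a_V=1$ if $V$ has no parents. For $0<\eta<\frac12$, set

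$$p_V(1\mid\mathbf{pa}_V)=\eta+(1-2\eta)a_V,\qquad g=\prod_{V\in\mathbf R}a_V .$$

Let $\mathcal M_1$ have the kernels $p_V$, and let $\mathcal M_2$ be the model of Lemma 2 for the sets $\mathbf F_{\mathbf Z}$.

Every $\mathbf Z\in\mathbb Z$ meets $\mathbf R$ or avoids $\mathbf F_{\mathbf Z}$. By (3), the two models agree on $Q[\mathbf V\setminus\mathbf Z]$. On the other hand, $\mathbf X$ avoids $\mathbf R$ and meets every $\mathbf F_{\mathbf Z}$. Taking $\mathbf A=\mathbf V\setminus\mathbf X$ in (3) gives

$$P^2_{\mathbf x}(\mathbf y)-P^1_{\mathbf x}(\mathbf y)=\varepsilon\,\Delta(\eta),\qquad \Delta(\eta)=\sum_{\mathbf v\setminus(\mathbf x\cup\mathbf y)}g\,\chi_{\mathbf R}\,p_{\mathbf V\setminus(\mathbf X\cup\mathbf R)}.$$

The function $\Delta$ is a polynomial in $\eta$. Consider a nonzero term of $\Delta(0)$. In it, $a_V=1$ for $V\in\mathbf R$, and a vertex $V\notin\mathbf X\cup\mathbf R$ equals $1$ exactly when $a_V=1$. So whenever a vertex outside $\mathbf X$ equals $1$, all its parents do. Going backward from $\mathbf Y$, we find that all of $\mathbf D$, and hence all of $\mathbf R$, equals $1$. Now all of $\mathbf X\cup\mathbf R$ equals $1$, and going forward in topological order, so does every other vertex. The all-ones term is $1$, so $\Delta(0)=1$. Choose $\eta>0$ small enough that $\Delta(\eta)>0$, and then choose $\varepsilon$. The models disagree on $P_{\mathbf x}(\mathbf y)$.

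For larger domains, map each domain onto $\{\pm1\}$, sending the values in $\mathbf x$ and $\mathbf y$ to $1$. Let each variable draw a sign from its binary kernel, evaluated at the images of its parents, and then take a uniformly random preimage of that sign. This multiplies each probability considered above by a positive factor that is the same in both models. Agreement, disagreement, and positivity are preserved. □

## 4 COMPLETENESS OF THE ALGORITHM

Algorithm 1 is the procedure of Lee et al. [2019], written in terms of vertex sets and with their line numbers. We have corrected a misprint in Line 14, where the product must range over $\mathbf S$. The initial call is GID$(\mathbf y,\mathbf x,\mathbf V)$, and primes mark local arguments.

In Lines 2 and 7, $\mathbf z$ agrees with $\mathbf x'$ on $\mathbf Z\cap\mathbf W$ and is otherwise arbitrary. Fix a topological order. For a positive distribution $q$ on $\mathbf A$ and a set $\mathbf C\subseteq\mathbf A$, let $q_{\mathbf C}$ be the product, over $V\in\mathbf C$, of the conditional probabilities under $q$ of $V$ given its predecessors in $\mathbf A$.

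---

**Algorithm 1** GID [Lee et al., 2019]

1. **function** GID$(\mathbf y',\mathbf x',\mathbf W)$
2. &emsp;**if** $\mathbf Z\cap\mathbf W=\mathbf X'$ for some $\mathbf Z\in\mathbb Z$, **return** $P_{\mathbf z}(\mathbf y')$
3. &emsp;**if** $\mathbf W':=An(\mathbf Y')_{\mathcal G[\mathbf W]}\ne\mathbf W$, **return** GID$(\mathbf y',\mathbf x'\cap\mathbf W',\mathbf W')$
4. &emsp;**if** $\mathbf N:=(\mathbf W\setminus\mathbf X')\setminus An(\mathbf Y')_{\mathcal G[\mathbf W\setminus\mathbf X']}\ne\emptyset$, **return** GID$(\mathbf y',\mathbf x'\cup\mathbf n,\mathbf W)$ for any $\mathbf n$
5. &emsp;$\mathbb S:=\mathcal C(\mathcal G[\mathbf W\setminus\mathbf X'])$
6. &emsp;**if** $|\mathbb S|>1$, **return** $\sum_{\mathbf w\setminus(\mathbf x'\cup\mathbf y')}\prod_{\mathbf S\in\mathbb S}$ GID$(\mathbf s,\mathbf w\setminus\mathbf s,\mathbf W)$
7. &emsp;**for** $\mathbf Z\in\mathbb Z$ with $\mathbf Z\cap\mathbf W\subseteq\mathbf X'$, **return** SUB-ID$(\mathbf y',\mathbf x'\setminus\mathbf Z,P_{\mathbf z}(\mathbf W\setminus\mathbf Z),\mathbf W\setminus\mathbf Z)$ unless it is NONE
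8. &emsp;**abort** with FAIL
9. **function** SUB-ID$(\mathbf y',\mathbf x',q,\mathbf A)$
10. &emsp;$\mathbf S:=\mathbf A\setminus\mathbf X'$
11. &emsp;**if** $\mathbf A=\mathbf S$, **return** $\sum_{\mathbf s\setminus\mathbf y'}q$
12. &emsp;**if** $\mathbf A':=An(\mathbf Y')_{\mathcal G[\mathbf A]}\ne\mathbf A$, **return** SUB-ID$(\mathbf y',\mathbf x'\cap\mathbf A',\sum_{\mathbf a\setminus\mathbf a'}q,\mathbf A')$
13. &emsp;**if** $\mathbf A$ is c-connected, **return** NONE
14. &emsp;**if** $\mathbf S\in\mathcal C(\mathcal G[\mathbf A])$, **return** $\sum_{\mathbf s\setminus\mathbf y'}q_{\mathbf S}$
15. &emsp;**return** SUB-ID$(\mathbf y',\mathbf x'\cap\mathbf C,q_{\mathbf C},\mathbf C)$, where $\mathbf S\subsetneq\mathbf C\in\mathcal C(\mathcal G[\mathbf A])$

---

The procedure terminates. Each recursive call of GID shrinks $\mathbf W$ or $\mathbf W\setminus\mathbf X'$ and enlarges neither, and each recursive call of SUB-ID shrinks $\mathbf A$. For a call of GID, write $\mathbf D'=An(\mathbf Y')_{\mathcal G\setminus\mathbf X'}$.

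**Lemma 3.** *If a call of GID reaches Line 7, then $\mathbf W\setminus\mathbf X'=\mathbf D'\in\mathcal C(\mathcal G[\mathbf D])$, and $\mathbf S=\mathbf D'$ in all resulting calls of SUB-ID.*

*Proof.* The set $\mathbf W$ is always ancestral in $\mathcal G$, so a call that gets past Line 4 has $\mathbf W\setminus\mathbf X'=\mathbf D'$. Initially $\mathbf D'=\mathbf D$. Lines 3 and 4 leave $\mathbf D'$ unchanged, Line 6 replaces it by its c-components, and Line 7 is reached only if it is c-connected. This proves the first claim. SUB-ID starts with $\mathbf S=\mathbf D'$. Line 12 retains $\mathbf D'$ because $\mathbf D'=An(\mathbf Y')_{\mathcal G[\mathbf D']}$, and Line 15 retains it because it is c-connected. □

Soundness rests on the identities of Tian and Pearl [2002] and Tian [2002], which we prove in Appendix A.

**Lemma 4.** *In any model, and for any $\mathbf A\subseteq\mathbf V$:*

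*(a) if $\mathbf B$ is ancestral in $\mathcal G[\mathbf A]$, then $Q[\mathbf B]=\sum_{\mathbf a\setminus\mathbf b}Q[\mathbf A]$;*

*(b) $Q[\mathbf A]=\prod_{\mathbf C\in\mathcal C(\mathcal G[\mathbf A])}Q[\mathbf C]$;*

*(c) if $q=Q[\mathbf A]$ is positive and $\mathbf C\in\mathcal C(\mathcal G[\mathbf A])$, then $Q[\mathbf C]=q_{\mathbf C}$.*

**Theorem 2** (Soundness)**.** *Any expression returned by GID equals $P_{\mathbf x}(\mathbf y)$ in every model whose available distributions are positive.*

*Proof.* By (a), the query of a call is

$$P_{\mathbf x'}(\mathbf y')=\sum_{\mathbf d'\setminus\mathbf y'}Q[\mathbf D']. \tag{4}$$

Lines 2–4 change the intervention without changing $\mathbf D'$ or the values of $pa(\mathbf D')\setminus\mathbf D'$, so they preserve (4). Line 6 is (b).

In SUB-ID, $q$ is positive and equals $Q[\mathbf A]$, with the variables outside $\mathbf A$ held at their assigned values. This is true at Line 7 by (a), since $\mathbf W\setminus\mathbf Z$ is ancestral in $\mathcal G\setminus\mathbf Z$. It is preserved at Line 12 by (a) and at Line 15 by (c). By Lemma 3 and (c), Lines 11 and 14 return (4). □

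**Theorem 3** (Completeness)**.** *The following are equivalent:*

*(i) $P_{\mathbf x}(\mathbf y)$ is not g-identifiable from $\mathbb Z$ in $\mathcal G$;*

*(ii) GID fails;*

*(iii) some thicket in $\mathcal G$ is formed for $P_{\mathbf x}(\mathbf y)$ with respect to $\mathbb Z$.*

*Proof.* Theorem 2 gives (i)⇒(ii), and Theorem 1 gives (iii)⇒(i).

Suppose that a call fails, and let $\mathbf R$ be its set $\mathbf D'$. By Lemma 3, $\mathbf R$ is a c-component of $\mathcal G[\mathbf D]$, and Line 7 has tried every $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf R$. Fix a bidirected spanning tree $\mathcal B$ of $\mathbf R$.

For each such $\mathbf Z$, SUB-ID returned NONE at some set $\mathbf A$ that avoids $\mathbf Z$. By Lines 11–13, $\mathbf A$ strictly contains $\mathbf R$, every vertex of $\mathbf A\setminus\mathbf R$ has a child in $\mathbf A$, and $\mathbf A$ is c-connected. Extend $\mathcal B$ to a bidirected spanning tree of $\mathbf A$, and choose for each vertex of $\mathbf A\setminus\mathbf R$ one edge to a child in $\mathbf A$. This gives an $\mathbf R$-rooted c-forest $\mathcal F_{\mathbf Z}$.

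Each $\mathbf T\in\mathcal C(\mathcal F_{\mathbf Z}\setminus\mathbf R)$ contains a vertex $T$ with a bidirected edge to $\mathbf R$. Since $\mathbf R$ is a c-component of $\mathcal G[\mathbf D]$, we have $T\notin\mathbf D$. The chosen directed edges lead from $T$ to $\mathbf R\subseteq\mathbf D$. This path must meet $\mathbf X$, as otherwise $T$ would lie in $\mathbf D$. So every hedgelet meets $\mathbf X$, which proves (iii). □

**Corollary 1** (Do-calculus)**.** *Every g-identifiable effect can be derived from the available distributions by do-calculus and the rules of probability.*

*Proof.* By Theorem 3, GID returns an expression. The proof of Theorem 2 derives it by inserting or deleting interventions that have no directed path to the outcome avoiding the other interventions, which is Rule 3, and by the identities of Lemma 4. Huang and Valtorta [2006] derive those identities from do-calculus and the rules of probability. □

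## 5 CONCLUSIONS

The completeness of GID follows from the fact that hedge sets over a common root set are closed under union. Each such set can carry the same perturbation of a Bayesian network, and an alternating sum over unions hides the perturbation from all available experiments. One construction covers overlapping hedges, degenerate thickets, and paths to $\mathbf Y$ that re-enter a hedge. The case $\mathbb Z=\{\emptyset\}$ gives completeness for classical identification, with positive binary countermodels. The models may use exponentially many hidden signs and may differ only slightly on the effect, neither of which matters for identifiability.

## A SUPPLEMENTARY MATERIAL

*Proof of Lemma 4.* (a) In (1), sum out $\mathbf A\setminus\mathbf B$ in reverse topological order. When its turn comes, each variable appears only in its own kernel, which sums to one.

(b) Sets that no bidirected edge joins have independent exogenous inputs, so the expectation in (1) factors.

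(c) List $\mathbf A$ in topological order as $V_1,V_2,\dots$, and let $\mathbf A_i=\{V_1,\dots,V_i\}$. By (a), the conditional probability of $V_i$ given its predecessors is $Q[\mathbf A_i]/Q[\mathbf A_{i-1}]$. As in (b), $Q[\mathbf A_i]=Q[\mathbf A_i\cap\mathbf C]\,Q[\mathbf A_i\setminus\mathbf C]$. For $V_i\in\mathbf C$, the ratio is therefore $Q[\mathbf A_i\cap\mathbf C]/Q[\mathbf A_{i-1}\cap\mathbf C]$. The product of these ratios over $V_i\in\mathbf C$ telescopes to $Q[\mathbf C]$. □
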